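\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Hhat{\widehat{H}}
\def\One{\mathbf{1}}
\def\Nsec{N_{\rm sec}}
\def\Npub{N_{\rm pub}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Which Ballots Can Be Kept Secret: \\ On the Price of Secrecy
under Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine which scoring rules let a team vote by secret ballot at only a
constant-factor cost in team size. The agents observe conditionally iid
signals and choose among a fixed number $M$ of hypotheses by adding up
ballots from a finite set that treats the hypotheses symmetrically. Suppose
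that order $n$ agents are needed to reach a given small risk by sequential
public voting. In the worst case over signal distributions, secret voting
needs either order $n$ agents or between order $n^{3/2}$ and order $n^2$, and
a simple condition on the ballots tells which. For $M \leq 4$ the order is
exactly $n$, $n^{3/2}$, or $n^2$. Among positional rules, for any $M$, it is
linear only for the Borda count. It is quadratic exactly when no
$\lfloor M/2 \rfloor$ of the scores can be shifted onto scores by a common
nonzero amount, and otherwise it lies between $n^{3/2}$ and $n^{8/5}$. The
lower bounds use signals with at most four values and monotone likelihood
ratios. Thus the futility of social learning in binary voting does not extend
to three alternatives, even up to a constant factor.
\end{abstract}

\section{Introduction} \label{sec:Introduction}

A committee must find out which of several hypotheses is true. Its members
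have the same goal, equally good information, and one ballot each. They can
vote in secret, or they can vote aloud so that each member learns from those
who came before. We ask how much larger the committee must be if it votes in
secret.

For two hypotheses, Rhim and Goyal~\cite{RG2012} answer that it need not be
larger at all. Their agents have conditionally independent and identically
distributed (iid) private signals with a monotone likelihood ratio. Assuming
that identical thresholds are optimal in secret, and that publicity does not
change the first agent's threshold, they find that what an agent learns from
earlier votes is offset by the change in the number of votes still needed.
Dekel and Piccione~\cite{DP2000} proved a related equivalence for equilibria
of binary elections. Public votes can help when the agents differ in signal
quality~\cite{RG2014}. For identical agents, two hypotheses, and a fusion
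center that can be designed freely, feedback does not improve the
Neyman--Pearson error exponent~\cite{Tay2012}, and sequential interaction
saves at most a constant factor in the number of agents~\cite{KPJ2025}.

With more alternatives, there are many ways to count votes. Under a
\emph{scoring rule}, each ballot gives points to the alternatives and the
largest total wins~\cite{Myerson1995}. Plurality voting, approval voting, and
the Borda count are examples. Ahn and Oliveros~\cite{AO2016} show that, with
common values, approval voting has a best equilibrium at least as good as that
of plurality or negative voting. The closest quantitative work is by
Chierichetti and Kleinberg~\cite{CK2014}. They bound the number of
simultaneous voters needed under plurality and under more expressive ballots,
and they find that plurality loses a factor that grows with the number of
alternatives.

Our study differs in two ways. We fix the number of alternatives, and we
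compare secret and public voting under the same, arbitrary, scoring rule. The
agents remain identical and equally weighted, and our examples keep the
monotone likelihood ratio. Even so, public voting can reduce the size of the
team to the order of its square root.

For instance, let a signal be low, middle, or high. Under the first
hypothesis it is low or middle with equal probability. The second hypothesis
is the same, except that a high signal occurs with a small probability
$\delta$. The fourth and third hypotheses are the mirror images of the first
and second. Public plurality voting finds the truth with order $1/\delta$
agents. We prove that secret plurality voting needs order $1/\delta^2$,
however the agents coordinate their strategies beforehand.

Secrecy creates two difficulties. First, the team may need to move one set of
alternatives up relative to the rest. If no change of ballot does exactly
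this, then the attempt adds noise to the contests within the two sets, and
those contests may depend on rare signals. This forces the exponent $3/2$.

Second, a signal that is rare under some hypotheses may be common under
others. Agents who react to it then hand a large score to a wrong alternative.
If offsetting that score adds noise, then still more agents must react to rare
signals. This feedback forces the exponent $2$.

We identify exactly which scoring rules escape these losses. For positional
rules, and for all rules with at most four alternatives, we also identify
exactly which suffer the quadratic loss. It is known that mixing a rare signal
with common noise can square the sample size of a particular
test~\cite[Prop.~2.7]{PJL2023}. The point here is that the voting rule can
make such a loss unavoidable for every strategy.

Section~\ref{sec:Model} sets up the model. Sections~\ref{sec:Public}
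and~\ref{sec:Secret} construct public and secret strategies, and
Section~\ref{sec:Lower} proves the lower bounds for secret voting.
Sections~\ref{sec:Four} and~\ref{sec:M} deduce the classifications.
Section~\ref{sec:Conclusion} states what remains open.

\section{The Formal Model} \label{sec:Model}

The state $H$ lies in $[M] = \{1,\ldots,M\}$, where $M \geq 2$. Given $H = h$,
the private signals $Y_1,\ldots,Y_N$ of the $N$ agents are iid with law $P_h$.
A \emph{signal model} is a list of distinct laws $P_1,\ldots,P_M$ on any
measurable space, and it is known to the agents. We write $\P_h$ and $\E_h$
for probability and expectation given $H=h$. A model on an ordered finite
alphabet has \emph{monotone likelihood ratios} if
$P_h(y)P_{h'}(y') \geq P_h(y')P_{h'}(y)$ whenever $h<h'$ and $y<y'$.

A \emph{scoring rule} is a finite set $B \subset \mathbb{R}^M$ of ballots that
is closed under permuting coordinates and contains a nonconstant vector. Each
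agent casts one ballot, and the tally $T$ is their sum. The team decision
$\Hhat$ is the index of the largest coordinate of $T$, with ties broken by a
fair lottery. The rule is \emph{positional} if $B$ consists of the
permutations of one score vector. Plurality has scores $(1,0,\ldots,0)$, and
the Borda count has distinct, equally spaced scores. Approval voting,
$B=\{0,1\}^M$, is not positional.

We compare two scenarios:
\begin{itemize}
\item[1)] Secret voting: each ballot is a function of that agent's signal.
Different agents may use different functions.
\item[2)] Public voting: the agents act in a fixed order, and each ballot is a
function of that agent's signal and all earlier ballots.
\end{itemize}
The team's risk is
\begin{equation}
R = \textstyle\sum_{h=1}^M \P_h\{\Hhat \neq h\}.
\end{equation}
Randomization cannot help, since it averages the risks of deterministic
strategies. A Bayes risk with fixed positive priors and error costs is within
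constant factors of $R$. Let $\Nsec(\epsilon)$ and $\Npub(\epsilon)$ be the
smallest team sizes that allow $R \leq \epsilon$ in the two scenarios.

Throughout, $c$, $C$, and $\epsilon_0$ are positive constants that depend only
on $B$ (and hence may depend on $M$). The values of $c$ and $C$ may change
from line to line. We assume $0<\epsilon \leq \epsilon_0 \leq 1/16$ and write
$\ell = \log(1/\epsilon)$.

The \emph{difficulty} of a signal model is
\begin{equation}
n = \max_{i \neq j} \frac{1}{\kappa_{ij}}, \quad
\kappa_{ij} = \sup_A \frac{(P_i(A)-P_j(A))^2}{P_i(A)+P_j(A)},
\end{equation}
where $A$ ranges over events and $0/0=0$. Since $\kappa_{ij}$ is at most the
total variation distance $\TV(P_i,P_j)$, we have $n \geq 1$.
Theorem~\ref{thm:Public} will show that $\Npub(\epsilon)$ is of order $n\ell$
for all large $n$. We therefore use the following language.
\begin{itemize}
\item A rule has \emph{price} $O(n^\gamma)$ if
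$\Nsec(\epsilon) \leq Cn^\gamma \ell$ for every signal model and every
$\epsilon \leq \epsilon_0$.
\item It has price $\Omega(n^\gamma)$ if there are models with monotone
likelihood ratios and arbitrarily large $n$ such that
$\Nsec(\epsilon) \geq cn^\gamma\ell$ for every $\epsilon \leq \epsilon_0$.
\item It has price $\Theta(n^\gamma)$ if both hold.
\end{itemize}

A \emph{move} is a difference of two ballots. The set of moves is closed under
negation and under permuting coordinates. Let $e_i$ be the $i$th unit vector
and $\One_S$ the indicator vector of $S \subseteq [M]$. Write $v \equiv w$ if
$v-w$ is a constant vector; such tallies give the same decision. Exchanging
two unequal entries of a ballot shows that, for some $g>0$, every
$g(e_i-e_j)$ is a move. We call these moves \emph{swaps}. Three properties of
a rule will matter.
\begin{itemize}
\item The rule is \emph{splitting} if, for every nonempty proper subset $S$
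of $[M]$, some move is $\equiv \alpha\One_S$ with $\alpha \neq 0$.
\item It is \emph{local} if some move is $\equiv \alpha e_1+\beta e_2$ with
$\alpha+\beta \neq 0$.
\item It is \emph{locked} if there is a set $S$ with $2 \leq |S| \leq M-2$
such that every move that is constant on $S$ or on $S^c$ has the same average
on $S$ as on $S^c$.
\end{itemize}

\section{Public Ballots} \label{sec:Public}

As in Tsitsiklis~\cite{Tsitsiklis1988}, we assign a group of agents to each
pair of hypotheses. For each pair, choose an event $A$ and label the pair
$i,j$ so that $p = P_i(A)$ and $\Delta = P_i(A)-P_j(A)>0$ satisfy
$\Delta^2 \geq p/(2n)$. This is possible by the definition of $n$. When
$\TV(P_i,P_j) \geq n^{-1/2}$, we choose $A$ with $\Delta = \TV(P_i,P_j)$, which
meets the same requirement. From $\Delta \leq p \leq 1$ we get
\begin{equation}
\Delta \geq 1/(2n), \qquad p/\Delta \leq \sqrt{2n}.
\label{eq:Gap}
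\end{equation}

The numbers $P_h(A)$ cut $[p-\Delta,p]$ into fewer than $M$ intervals. Let $t$
be the midpoint of a longest one, and put
\[
S = \{h : P_h(A)>t\}, \qquad u_h = |P_h(A)-t|.
\]
For every $h \in [M]$, we then have
\begin{equation}
u_h \geq \frac{\Delta}{2M} \geq \frac{c}{n}, \qquad
P_h(A) \leq p+u_h \leq Cnu_h^2.
\label{eq:Test}
\end{equation}
We call $(A,t,S)$ the \emph{test} of the pair. A set \emph{separates} two
hypotheses if it contains exactly one of them. In particular, $S$ separates
$i$ and $j$.

We use two standard facts. The first is Bernstein's inequality: if $Z$ is a
sum of independent terms bounded by $C$, with total variance $V$, then
\begin{equation}
\P\{|Z-\E Z| \geq x\} \leq 2\exp\left(-c\min\{x,x^2/V\}\right).
\label{eq:Bernstein}
\end{equation}
The second is that the affinity $\sum_x\sqrt{P(x)Q(x)}$ of two laws cannot
decrease under processing. Hence, if a decision with risk at most $\epsilon$
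is made from some data, then the laws of those data under any two hypotheses
have affinity at most $2\sqrt{\epsilon}$.

\begin{theorem} \label{thm:Public}
For every scoring rule and signal model, $\Npub(\epsilon) \leq Cn\ell$. If
$n \geq |B|$, then also $\Npub(\epsilon) \geq cn\ell$.
\end{theorem}
\begin{IEEEproof}
For each test, let $K$ agents cast one of two distinct ballots according to
whether their signals lie in $A$. By \eqref{eq:Test} and \eqref{eq:Bernstein},
under $\P_h$ the observed frequency of $A$ is on the same side of $t$ as
$P_h(A)$, except with probability $2e^{-cK/n}$. For a suitable $K \leq Cn\ell$,
all tests come out correctly with probability at least $1-\epsilon/M$. Their
outcomes then identify $h$, since each pair is separated by its own test.

The remaining agents read $h$ from the public ballots. Take a nonconstant
ballot with a largest entry in position $h$. Its $(M-1)!$ rearrangements that
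fix this position together give $h$ a lead of at least $c$ over every other
alternative. Thus $CK$ further agents can make $h$ win.

The lower bound is the usual affinity argument; see~\cite{KPJ2025}. Take $i,j$
with $\kappa_{ij}=1/n$. After any history, the laws $q_i,q_j$ of the next
ballot satisfy
\[
\sum_{b \in B}\left(\sqrt{q_i(b)}-\sqrt{q_j(b)}\right)^2
\leq \sum_{b \in B}\frac{(q_i(b)-q_j(b))^2}{q_i(b)+q_j(b)},
\]
which is at most $|B|/n$. Their affinity is therefore at least
$1-|B|/(2n) \geq e^{-|B|/n}$. By induction, the laws of all $N$ ballots have
affinity at least $e^{-|B|N/n}$. This is at most $2\sqrt\epsilon$ only if
$N \geq cn\ell$.
\end{IEEEproof}

In public, then, all scoring rules are equally good up to constants. The early
ballots serve as messages, and a deliberate herd turns the messages into a
decision.

\section{Secret Ballots} \label{sec:Secret}

In secret, the tally itself must combine the tests. We arrange for the true
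hypothesis to have the largest expected score, which is the idea behind the
use of proper scoring rules in~\cite{CK2014}. For plurality, part (a) below
is essentially the bound given by that approach. The other parts also control
which contests receive the noise of each test.

\begin{theorem} \label{thm:Upper}
\emph{(a)} Every scoring rule has price $O(n^2)$.
\emph{(b)} A splitting rule has price $O(n)$.
\emph{(c)} A local rule has price $O(n^{3/2})$.
\emph{(d)} A positional rule has price $O(n^{8/5})$ if some move takes a
common nonzero value on $\lfloor M/2\rfloor$ coordinates.
\end{theorem}
\begin{IEEEproof}
We first describe the group of agents that carries out a test $(A,t,S)$. It is
specified by a weight $K \geq 1$ and a representation
\begin{equation}
\One_S \equiv \textstyle\sum_s \alpha_s d_s,
\label{eq:Rep}
\end{equation}
where $\alpha_s>0$ and the $d_s=b_s-b_s'$ are moves. Signs can be absorbed
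into the moves. The representations below come from a finite list that depends
only on $B$.

For each $s$, let $\lceil \alpha_sK\rceil$ agents cast $b_s$ if their signals
lie in $A$, and $b'_s$ otherwise. Their expected total is
$\equiv KP_h(A)\One_S+w+O(1)$, where $w=O(K)$ does not depend on $h$.

We now adjust $w$ with agents who ignore their signals. The $M!$
rearrangements of a ballot add up to a constant vector. Exchanging two entries
in one of them gives $M!$ ballots with sum $\equiv g(e_i-e_j)$. Repeating such
blocks, $O(K)$ agents can contribute $\equiv -w-Kt\One_S+O(1)$. The whole
group has $O(K)$ agents, and its expected total is
\begin{equation}
\equiv K(P_h(A)-t)\One_S+O(1).
\label{eq:Group}
\end{equation}

Fix the true hypothesis $h$ and a rival $h'$, and let $Z=T_h-T_{h'}$. Apart
from the $O(1)$ term, the group contributes $Ku_h$ to $\E_hZ$ if $S$ separates
$h$ and $h'$, and zero otherwise. Let $\mu$ be the sum of these nonnegative
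contributions over all groups. A group contributes at most $CKP_h(A)$ to the
variance of $Z$. It contributes no variance if every $d_s$ has equal entries
at $h$ and $h'$.

Let $\Lambda=\lambda\ell$, where $\lambda \geq 1$ will be a large constant;
the constants below do not depend on $\lambda$. Every weight will be at least
$\Lambda n$, so the test of the pair $h,h'$ gives $\mu \geq c\Lambda$. It
suffices to prove that each group contributes variance at most
\begin{equation}
C\mu^2/\Lambda.
\label{eq:Goal}
\end{equation}
Indeed, there are at most $M^2$ groups, so for large $\lambda$,
\eqref{eq:Bernstein} gives
$\P_h\{Z \leq 0\} \leq 2e^{-c\Lambda} \leq \epsilon/M^2$. A union bound then
gives $R \leq \epsilon$. A test that separates $h$ and $h'$ always satisfies
\eqref{eq:Goal}, because by \eqref{eq:Test},
\begin{equation}
KP_h(A) \leq CKnu_h^2 \leq C(Ku_h)^2/\Lambda.
\label{eq:Separating}
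\end{equation}

(a) Use $K=\Lambda n^2$ and the representation by swaps given by
$M\One_S \equiv \sum_{i \in S,\, j \notin S}(e_i-e_j)$. Then
$\mu \geq c\Lambda n$, and every variance is at most $C\Lambda n^2$.

(b) Use $K=\Lambda n$ and a single move in \eqref{eq:Rep}. A test that does
not separate $h$ and $h'$ contributes no variance.

(c) Use $K=\Lambda(n+\sqrt n/\Delta)$. By \eqref{eq:Gap} and \eqref{eq:Test},
\[
K \leq 3\Lambda n^{3/2}, \qquad Kp \leq C\Lambda n, \qquad
\mu \geq c\Lambda\sqrt n.
\]
For each test let $U=\{k : P_k(A)>p\}$. Then $U \subseteq S$, and $U$ omits
both members of the tested pair. Add a second group of the same weight for the
triple $(A,p,U)$. By \eqref{eq:Group}, it contributes $K|P_h(A)-p|$ to $\mu$
if $U$ separates $h$ and $h'$, and zero otherwise.

Both groups can use only moves that are constant on $U$. To see this, take
$k \notin U$ and another $k' \notin U$. Since $\alpha+\beta \neq 0$, the vector
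$e_k$ is a combination of $\alpha e_k+\beta e_{k'}$ and $e_k-e_{k'}$. Moreover,
$\One_S \equiv -\sum_{k \notin S}e_k$ and
$\One_U \equiv -\sum_{k \notin U}e_k$.

If $h \notin U$, each of the two groups contributes variance at most $CKp$. If
$h,h' \in U$, they contribute none. If $h \in U$ and $h' \notin U$, then
$KP_h(A) \leq Kp+\mu$ because of the second group. In all cases
\eqref{eq:Goal} holds.

(d) Join two hypotheses when their total variation distance is less than
$n^{-2/5}$. Call the connected components \emph{clusters}, and let $F$ be a
largest cluster. The coordinates in $F$ will absorb the side effects of all
the moves.

Let $X$ be nonempty and disjoint from $F$, with $|X| \leq |F|$. We claim that
some move is a nonzero constant on $X$ and vanishes outside $X \cup F$. Since
$|X| \leq \lfloor M/2\rfloor$, there are ballots $b,b'$ whose difference is a
nonzero constant on $X$. The scores used by $b$ on $X$ and those used by $b'$
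on $X$ are two submultisets of the scores, each of size $|X|$. Both fit inside
one submultiset of size $|X|+|F|$. Keep both ballots as they are on $X$, and
in each one place the rest of this submultiset on $F$. Place the other scores
outside $X \cup F$ in the same way in both. This proves the claim.

For a given test, apply the claim to each nonempty set $X$ of the form
$D \cap S$ or $D \setminus S$, where $D \neq F$ is a cluster. The vector
$\One_S-(|S|/M)\One_{[M]}$ is constant on each such $X$. It sums to zero, as
do all moves of a positional rule. Subtracting multiples of the claimed moves
leaves a vector that is supported on $F$ and sums to zero. Such a vector is a
combination of swaps within $F$. We have thus obtained \eqref{eq:Rep} with
moves that are constant on every such $X$.

Give weight $\Lambda(n+n^{3/5}/\Delta)$ to the tests of pairs inside $F$, and
weight $\Lambda n^{6/5}$ to all other tests. No weight exceeds
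$3\Lambda n^{8/5}$. There are three cases.

If $h$ and $h'$ lie in the same cluster $D \neq F$, a test that does not
separate them contributes no variance. The other tests are covered by
\eqref{eq:Separating}.

If they lie in different clusters, their own test has
$\Delta=\TV(P_h,P_{h'}) \geq n^{-2/5}$. Hence $\mu \geq c\Lambda n^{4/5}$, while
every variance is at most $C\Lambda n^{8/5}$.

If both lie in $F$, then $\mu \geq c\Lambda n^{3/5}$. This covers the tests of
weight $\Lambda n^{6/5}$. The test of a pair inside $F$ has
$P_h(A) \leq p+Mn^{-2/5}$, so \eqref{eq:Gap} gives
\[
KP_h(A) \leq \Lambda n+\Lambda n^{3/5}\left(\sqrt{2n}+2Mn^{3/5}\right).
\]
This is at most $C\Lambda n^{6/5}$, as required.
\end{IEEEproof}

\section{Two Lower Bounds} \label{sec:Lower}

Fix any secret strategy with risk at most $\epsilon$. Since ties are broken
fairly, $\P_i\{T_i \leq T_j\} \leq 2\epsilon$ for all $i \neq j$. Each agent's
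contribution to $T_i-T_j$ lies in the finite set $\{b_1-b_2 : b \in B\}$, where
the subscripts now denote coordinates. Let $G$ be the diameter of this set and
$g_0$ the least distance between two of its points. Put
\[
v_0=g_0^2/16, \qquad \psi(V)=\min\{V,\sqrt{V\ell}\}.
\]
The function $\psi$ is increasing, and $\psi(aV) \geq a\psi(V)$ for
$0 \leq a \leq 1$. The first lemma, a standard change of measure, says that a
noisy contest can be won reliably only with a large expected margin.

\begin{lemma} \label{lem:Margin}
Let $Z=T_i-T_j$ have variance $V$ under $\P_i$. If $\epsilon_0$ is small
enough, then $\E_iZ \geq -C$, and $\E_iZ \geq c\psi(V)$ whenever $V \geq v_0$.
\end{lemma}
\begin{IEEEproof}
If $V<v_0$, then $\P_i\{Z>0\} \geq 1/2$ and Chebyshev's inequality give
$\E_iZ \geq -\sqrt{2v_0}$.

Let $V \geq v_0$. Put $w=\min\{V/G^2,\ell/2\}$ and $\tau=\sqrt{w/V}$. Reweight
the law of each agent's contribution $X$ by the density $1-\tau(X-\E_iX)$,
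which lies in $[0,2]$. Under the resulting product law $\P'$, the sum $Z$ has
mean $\E_iZ-\tau V$ and variance at most $2V$. The density of $\P'$ has second
moment at most $e^{\tau^2V}=e^w$ under $\P_i$.

Suppose that $\E_iZ \leq \tau V/2$. The one-sided Chebyshev inequality gives
$\P'\{Z \leq 0\} \geq w/(w+8)$. By the Cauchy--Schwarz inequality,
\[
\left(\frac{w}{w+8}\right)^2 \leq e^w\,\P_i\{Z \leq 0\} \leq 2\sqrt\epsilon.
\]
This is impossible for small $\epsilon_0$, because
$w \geq \min\{v_0/G^2,1\}$. Hence $\E_iZ>\sqrt{wV}/2 \geq c\psi(V)$.
\end{IEEEproof}

Let $I_y$ denote the point mass at the signal value $y$.

\begin{lemma} \label{lem:Rare}
Suppose that $P_i$ is supported on two values, each of probability at least
$1/4$, and that $P_j=(1-\theta)P_i+\theta I_y$ for a third value $y$ and
$0<\theta \leq 1/2$. Let $m$ be the number of agents whose contribution to
$Z=T_i-T_j$ differs at the first two values. Then
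\[
\E_iZ-\E_jZ \geq c\psi(m+1).
\]
\end{lemma}
\begin{IEEEproof}
Suppose that $m \geq 1$. The variance of $Z$ is at least $3mg_0^2/16$ under
$\P_i$. Since $P_j \geq P_i/2$, it is at least half as large under $\P_j$. Both
variances are thus at least $mv_0$. Apply Lemma~\ref{lem:Margin} to $Z$ under
$\P_i$ and to $-Z$ under $\P_j$, and add.

If $m=0$, then $Z$ is constant under $\P_i$, and the constant must be positive.
Let $m'$ agents change their contribution at $y$. Under $\P_j$, at least one of
them must observe $y$ with probability at least $1-2\epsilon$, so
$m'\theta \geq 1/2$. The variance under $\P_j$ is then at least
$m'\theta(1-\theta)g_0^2 \geq v_0$, and Lemma~\ref{lem:Margin} gives
$-\E_jZ \geq c$.
\end{IEEEproof}

\begin{theorem} \label{thm:ThreeHalves}
A scoring rule that is not splitting has price $\Omega(n^{3/2})$. Signals with
four values suffice.
\end{theorem}
\begin{IEEEproof}
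By symmetry, the splitting property fails for some $S=\{1,\ldots,k\}$ with
$1 \leq k<M$. Every nonconstant move is therefore nonconstant on $S$ or on
$S^c$. Also $M \geq 3$, because for $M=2$ the swaps make every rule splitting.

Let $\delta>0$ be small. The signal values are $-2,-1,1,2$. Let $Q_\pm$ give
probability $(1\pm\sqrt\delta)/2$ to $1$ and the rest to $-1$. Define
\[
P_h=
\begin{cases}
(1-\theta_h)Q_-+\theta_hI_{-2}, & h \leq k,\\
(1-\theta_h)Q_++\theta_hI_{2}, & h>k,
\end{cases}
\]
where $\theta_h=(k-h)\delta$ for $h \leq k$ and $\theta_h=(h-k-1)\delta$ for
$h>k$. The likelihood ratios are monotone. The event $\{1,2\}$ shows that
$\kappa_{ij} \geq c\delta$ for pairs separated by $S$, and the events $\{-2\}$
and $\{2\}$ show the same for the other pairs. Some pair lies on one side of
the split and has $\kappa_{ij} \leq \TV(P_i,P_j) \leq M\delta$. Hence
$c/\delta \leq n \leq C/\delta$.

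Let $m$ be the number of agents whose ballots at $-1$ and $1$ differ by a
nonconstant vector. Under $P_k=Q_-$ and $P_{k+1}=Q_+$, only their signals
affect the decision. The affinity of $Q_-$ and $Q_+$ is $\sqrt{1-\delta}$.
Thus $(1-\delta)^{m/2} \leq 2\sqrt\epsilon$, and so $m \geq c\ell/\delta$.

Each of these $m$ moves has unequal entries at one of the pairs $(k,j)$ with
$j<k$, or at one of the pairs $(k+1,j)$ with $j>k+1$. Some such pair $(i,j)$
occurs for at least $m/M$ agents. For $Z=T_i-T_j$, Lemma~\ref{lem:Rare} gives
\[
\E_iZ-\E_jZ \geq c\psi(m) \geq c\ell/\sqrt\delta.
\]
On the other hand, $\TV(P_i,P_j) \leq M\delta$, so each agent contributes at
most $C\delta$ to the left side. Therefore $N \geq c\ell\delta^{-3/2}$.
\end{IEEEproof}

\begin{theorem} \label{thm:Two}
A locked scoring rule has price $\Omega(n^2)$. Signals with three values
suffice.
\end{theorem}
\begin{IEEEproof}
We may take $S=\{1,\ldots,k\}$ in the definition of a locked rule. For a
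vector $v$, let $\osc_S v$ be its maximum minus its minimum on $S$, and let
$\phi(v)=\avg_{S^c}v-\avg_Sv$, where $\avg$ denotes the average entry.

Let $\delta>0$ be small. Let $Q_-$ be uniform on $\{-1,0\}$ and $Q_+$ uniform
on $\{0,1\}$. Define
\[
P_h=
\begin{cases}
(1-\theta_h)Q_-+\theta_hI_{1}, & h \leq k,\\
(1-\theta_h)Q_++\theta_hI_{-1}, & h>k,
\end{cases}
\]
where $\theta_h=(h-1)\delta$ for $h \leq k$ and $\theta_h=(M-h)\delta$ for
$h>k$. The ratio $P_h(1)/P_h(0)$ is nondecreasing in $h$ and $P_h(-1)/P_h(0)$
is nonincreasing, so the likelihood ratios are monotone. The events $\{1\}$
and $\{-1\}$ give $\kappa_{ij} \geq c\delta$ for all pairs, and
$\kappa_{12} \leq \delta$. Again $c/\delta \leq n \leq C/\delta$.

For an agent who casts $b(y)$ on signal $y$, put $d^-=b(0)-b(-1)$ and
$d^+=b(1)-b(0)$. Let $D^\pm$ be the sums of these moves over all agents, and
let $\nu^\pm$ be the expected tallies under $Q_\pm$. Then
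\begin{align}
\nu^+-\nu^- & = (D^-+D^+)/2, \label{eq:Shift}\\
\E_hT & = \nu^-+\theta_h(D^++D^-/2), \quad h \leq k, \label{eq:Low}\\
\E_hT & = \nu^+-\theta_h(D^-+D^+/2), \quad h>k. \label{eq:High}
\end{align}

Call an agent \emph{noisy} if $d^-$ is nonconstant on $S$ or $d^+$ is
nonconstant on $S^c$. Let $m$ be the number of noisy agents. Because the rule
is locked, every other agent has $\phi(d^-)=\phi(d^+)=0$. Thus
\begin{equation}
\osc_SD^-,\ \ \osc_{S^c}D^+,\ \ |\phi(D^\pm)| \ \leq\ Cm.
\label{eq:Noisy}
\end{equation}
The team's response to the rare signals is measured by
\[
W=\osc_SD^++\osc_{S^c}D^-.
\]
The main step is to show that $W \leq C(m+1)$.

Put $\xi=1+m+\delta W$. Lemma~\ref{lem:Margin} gives
$\E_h(T_h-T_{h'}) \geq -C$ for all $h \neq h'$. Applying this to all ordered
pairs within $S$ and within $S^c$, and using
\eqref{eq:Low}--\eqref{eq:Noisy}, we get
\[
\osc_S\nu^- \leq C\xi, \qquad \osc_{S^c}\nu^+ \leq C\xi.
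\]
By \eqref{eq:Shift} and \eqref{eq:Noisy}, the second inequality implies
\[
\osc_{S^c}\nu^- \geq \tfrac12\osc_{S^c}D^--C\xi.
\]
Since $\E_1T=\nu^-$, Lemma~\ref{lem:Margin} also gives
\[
\max_{h \in S^c}\nu^-_h \leq \nu^-_1+C \leq \avg_S\nu^-+C\xi.
\]
The maximum of at most $M$ numbers exceeds their average by at least $1/M$
times their oscillation. Therefore
\[
\phi(\nu^-) \leq -\frac{1}{2M}\osc_{S^c}D^-+C\xi.
\]
The mirror argument, using $\E_MT=\nu^+$, gives
\[
\phi(\nu^+) \geq \frac{1}{2M}\osc_SD^+-C\xi.
\]
But $\phi(\nu^+)-\phi(\nu^-) \leq Cm$ by \eqref{eq:Shift} and
\eqref{eq:Noisy}. Hence $W \leq C(1+m+\delta W)$. For small $\delta$, this
proves that $W \leq C(m+1)$.

Each noisy agent is counted by Lemma~\ref{lem:Rare} for one of the pairs
$(1,j)$ with $1<j \leq k$, or for one of the pairs $(M,j)$ with $k<j<M$. Choose
such a pair $(i,j)$ that counts at least $m/M$ agents, and let $Z=T_i-T_j$. By
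that lemma and \eqref{eq:Low}--\eqref{eq:Noisy},
\begin{align*}
c\psi(m+1) \leq \E_iZ-\E_jZ & \leq C\delta(W+m)\\
& \leq C\delta(m+1).
\end{align*}
For small $\delta$ this rules out $\psi(m+1)=m+1$. Thus
$\sqrt{(m+1)\ell} \leq C\delta(m+1)$, and so
$2N \geq m+1 \geq c\ell\delta^{-2}$.
\end{IEEEproof}

In both proofs, how small $\delta$ must be depends only on $B$. We may
therefore fix a model and let $\epsilon \to 0$. The error exponent of secret
voting is then $O(n^{-3/2})$ in the first example and $O(n^{-2})$ in the
second, while that of public voting is of order $1/n$.

At a fixed risk, the bounds do not depend on having signals of probability
zero. Only finitely many secret strategies use fewer agents than the bound,
and each has risk greater than $\epsilon$. By continuity, the same holds for
all sufficiently close models on the same alphabet.

\section{Up to Four Alternatives} \label{sec:Four}

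For small $M$, the upper and lower bounds always meet.

\begin{corollary} \label{cor:Four}
Let $M \leq 4$. A scoring rule has price $\Theta(n)$ if it is splitting,
$\Theta(n^{3/2})$ if it is local but not splitting, and $\Theta(n^2)$
otherwise. The second case requires $M \geq 3$, and the third requires $M=4$.
\end{corollary}
\begin{IEEEproof}
Every rule has price $\Omega(n)$. Indeed, $\Nsec \geq \Npub$, and
Theorem~\ref{thm:Public} applies to Bernoulli signals with closely spaced
parameters. The first two cases now follow from Theorems~\ref{thm:Upper}
and~\ref{thm:ThreeHalves}.

For $M=2$ every rule is splitting. For $M=3$ every rule is local, since
$e_1-e_3 \equiv 2e_1+e_2$. Suppose that $M=4$ and the rule is not local. Then
every move that is constant on $\{3,4\}$ has the same average on $\{1,2\}$ as
on $\{3,4\}$. By symmetry, the same holds for moves that are constant on
$\{1,2\}$. The rule is therefore locked, and Theorems~\ref{thm:Upper}(a)
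and~\ref{thm:Two} apply.
\end{IEEEproof}

\section{$M$ Alternatives} \label{sec:M}

For any number of alternatives, no price lies strictly between $n$ and
$n^{3/2}$.

\begin{corollary} \label{cor:Gap}
A scoring rule has price $O(n)$ if and only if it is splitting. Every other
scoring rule has price $\Omega(n^{3/2})$ and $O(n^2)$.
\end{corollary}
\begin{IEEEproof}
Combine parts (a) and (b) of Theorem~\ref{thm:Upper} with
Theorem~\ref{thm:ThreeHalves}.
\end{IEEEproof}

For positional rules there is a second gap, and one integer locates a rule
relative to both. Let the \emph{overlap} $r$ be the largest number of
coordinates on which a move takes a common nonzero value. Equivalently, $r$ is
the largest size of a submultiset of the scores that is still a submultiset of
the scores after a nonzero shift. Moves sum to zero and swaps exist, so
$1 \leq r \leq M-1$.

\begin{corollary} \label{cor:Positional}
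Consider a positional rule with overlap $r$.
\begin{itemize}
\item[1)] We have $r=M-1$ if and only if the rule is the Borda count. The
price is then $\Theta(n)$.
\item[2)] If $\lfloor M/2\rfloor \leq r \leq M-2$, the price is
$\Omega(n^{3/2})$ and $O(n^{8/5})$. It is $\Theta(n^{3/2})$ when $r=M-2$.
\item[3)] If $r<\lfloor M/2\rfloor$, the price is $\Theta(n^2)$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
1) Let the scores be $s_1,\ldots,s_M$. If $r=M-1$, there are a permutation
$\pi$ and a number $a \neq 0$ such that $s_{\pi(i)}=s_i+a$ for all but one $i$.
The increments around a cycle of $\pi$ sum to zero, so every cycle contains
the exceptional index. Thus $\pi$ is a single cycle and the scores are equally
spaced.

Conversely, rescale equally spaced scores to $1,\ldots,M$. A cyclic shift by
$k$ gives a move equal to $k$ on $M-k$ coordinates and to $k-M$ on the others.
Hence $r=M-1$ and the rule is splitting.

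2) A move $\equiv \alpha e_1$ equals $-\alpha/M$ on $M-1$ coordinates. A rule
with $r \leq M-2$ is therefore not splitting, and
Theorems~\ref{thm:ThreeHalves} and~\ref{thm:Upper}(d) apply. If $r=M-2$, some
move equals $a \neq 0$ on $\{3,\ldots,M\}$. It is
$\equiv \alpha e_1+\beta e_2$ with $\alpha+\beta=-Ma$, so
Theorem~\ref{thm:Upper}(c) applies.

3) Take $|S|=\lfloor M/2\rfloor$, which is at least $2$ because $r \geq 1$.
Both $S$ and $S^c$ have more than $r$ elements. A move that is constant on one
of them must vanish there, and so it sums to zero on the other. The rule is
locked, and Theorems~\ref{thm:Upper}(a) and~\ref{thm:Two} apply.
\end{IEEEproof}

Table~\ref{tab:Prices} lists familiar cases. Plurality and veto voting, with
scores $(1,0,\ldots,0)$ and $(1,\ldots,1,0)$, both have $r=1$. Approval voting
is splitting. Allowing abstention under plurality adds the zero ballot, so the
nonzero moves become $\pm e_i$ and $e_i-e_j$. That rule is always local, and it
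is splitting exactly when $M \leq 3$. Thus a blank ballot lowers the exponent
of plurality by $1/2$ for every $M \geq 3$.

\begin{table}[t]
\centering
\caption{Order of the price of secret ballots}
\label{tab:Prices}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Rule & $M=2$ & $M=3$ & $M \geq 4$\\
\hline
Borda, approval & $n$ & $n$ & $n$\\
Plurality with abstention & $n$ & $n$ & $n^{3/2}$\\
Plurality, veto & $n$ & $n^{3/2}$ & $n^2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion} \label{sec:Conclusion}

Identical agents, equal weights, and monotone likelihood ratios do not make
social learning futile once there are three alternatives. For a fixed scoring
rule, the conclusion of~\cite{RG2012} survives up to a constant factor, over
all signal models, exactly when a change of ballot can raise any set of
alternatives together relative to the rest. With two alternatives this is
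automatic. With more, the Borda count is the only positional rule that allows
it.

The lower bounds cover every secret strategy, including those in which agents
play different roles or vote insincerely. They therefore also cover every
equilibrium. They are worst-case statements about the signal model, and we have
not tracked how the constants grow with $M$.

We have not found the exact exponent of every rule when $M \geq 5$. For
positional rules with $\lfloor M/2\rfloor \leq r \leq M-3$, our bounds place it
in $[3/2,8/5]$. For nonpositional rules that are neither splitting, local, nor
locked, they place it only in $[3/2,2]$. It remains open whether any exponent
other than $1$, $3/2$, and $2$ occurs.

\end{document}
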